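\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vr}{V_{\mathrm{rem}}}

\title{The Banach--Mazur Distance Governs the Worst-Case Price of\\ Class-wise Adversarial Training on Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One defense against on-manifold adversarial examples is to train a likelihood for each class adversarially and to predict the class with the larger likelihood. Xiao et al.\ (2022) obtained closed forms for this method with Gaussian data and Euclidean attacks. We determine how far it can be improved by changing the generative model, the training attack or the loss. We consider two Gaussian classes with a common covariance on a linear manifold, and attacks bounded in an arbitrary norm on that manifold. In the worst case over such mixtures, the best rule that compares per-class scores loses a factor $\Theta(\Delta)$ in robust radius, where $\Delta$ is the Banach--Mazur distance from the attack norm to a Euclidean norm. The constants depend only on two fixed error levels. The known closed form attains this factor, in suitable coordinates and with a tuned multiplier. Our main result is the matching lower bound, which holds for all measurable scores and with unlimited data. For $\ell_\infty$ attacks in a $q$-dimensional latent space, it gives a distribution of mixtures with two properties. Each mixture has a linear classifier with robust error at most $1\%$ at a constant radius. Every class-wise rule has average robust error above $49\%$ at radius $O(q^{-1/2})$.
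\end{abstract}

\section{Introduction}

Adversarial examples need not leave the data manifold \citep{stutz,lin}. \citet{xiao} studied two ways of keeping them on it. A generative attack perturbs the latent code of a generative model, and an eigenspace attack perturbs the input along the leading principal components. They analyzed training against both attacks in the Gaussian mixture model (GMM) of \citet{ilyas}. There, a Gaussian likelihood is fitted to each class by a min-max problem, and a test point goes to the class with the larger likelihood. Their main technical results are closed-form solutions of relaxed versions of these min-max problems.

This theory uses Gaussian likelihoods and Euclidean budgets. Their experiments also use sign-gradient attacks in the latent space, which are not Euclidean, and they close by suggesting that a better on-manifold attack could improve training. One could also fit a richer generative model or use another loss. All these changes preserve one feature of the method: each class receives a score that does not depend on which class it competes with. We call such a rule \emph{class-wise}. Without an adversary the restriction costs nothing, since the Bayes classifier is class-wise. We ask:

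\begin{center}
\emph{How much robustness against on-manifold attacks must every class-wise rule give up?}
\end{center}

\paragraph{The price of class-wise training} Fix error levels $0<\alpha<\beta<1/2$, such as $1\%$ and $49\%$. Suppose that some classifier has robust error at most $\alpha$ at radius $r$. We ask a class-wise rule for robust error at most $\beta$ at radius $r/K$. The \emph{price} is the smallest $K$ that can be guaranteed on all two-class GMMs with a common covariance. We show that it is, up to constants, the Banach--Mazur distance $\Delta$ between the attack norm and a Euclidean norm. Table \ref{tab} lists the consequences.

\begin{table}[h]
\centering
\caption{The worst-case price on a $q$-dimensional linear manifold in $\R^d$. Constants depend only on $\alpha$ and $\beta$.}
\label{tab}
\begin{tabular}{lll}
\hline
On-manifold attack & Price & Result\\
\hline
Any norm & $\Theta(\Delta)$ & Thm.\ \ref{thm:price}\\
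Generative or eigenspace, $\ell_2$ & $\Theta(1)$ & Thm.\ \ref{thm:price}\\
Generative, $\ell_p$ in the latent space & $\Theta(q^{|1/2-1/p|})$ & Cor.\ \ref{cor:gen}\\
Eigenspace, $\ell_\infty$ in the input space & $\Omega(\sqrt{q/\log 2d})$ & Cor.\ \ref{cor:eig}\\
Convex hull of $k$ centered ellipsoids & $O(\sqrt{k})$ & Cor.\ \ref{cor:joint}\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove that the price is $\Omega(\Delta)$ for every norm (Thm.\ \ref{thm:lower}). The scores may be arbitrary measurable functions, and the manifold and the class distributions may be known exactly. On the hard mixtures, the average robust error is as close to chance as we wish.
\item We show that the closed form of \citet{xiao}, suitably tuned, has price $O(\Delta)$ (Thm.\ \ref{thm:upper}). No class-wise method improves on it by more than a constant factor in the worst case.
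\item Technical contribution: we build random voting cycles that no pair of scores can rank correctly. We superpose them over many scales so that each single comparison looks like an attacked Gaussian sample.
\end{itemize}

\section{Related Work}

\paragraph{Attack} Latent-space attacks were studied by \citet{stutz}, \citet{lin} and \citet{xiao}. \citet{fawzi} bounded the robustness of every classifier on data from a smooth generator. Our bound is of a different kind, because a robust classifier exists for each of our mixtures. The mixtures combine robust and non-robust features, an idea due to \citet{tsipras}. Their example defeats the standard Bayes classifier. We need one distribution of examples that defeats all class-wise rules.

\paragraph{Defense} For two Gaussians with a common covariance, an optimal robust classifier is linear \citep{bhagoji}; see also \citet{dan} and \citet{dobriban}. Its weights are computed from both means together. Class-conditional generative models have been proposed as defenses by \citet{li}, \citet{schott} and \citet{chen}, and \citet{emmanouilidis} certify robustness from approximate GMM structure in a latent space.

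The closest earlier results are those of \citet{fetaya} and \citet{puranik}. The former show that a conditional generative model can have nearly optimal likelihood and still fail to be robust. This leaves open whether another model or objective would succeed. The latter compare one class-wise rule, the generalized likelihood ratio test, with the minimax classifier for $\ell_\infty$ attacks on Gaussians. We know of no earlier lower bound in the Gaussian model that covers all class-wise rules.

\paragraph{Tools} Lemma \ref{lem:ader} is a known property of distance ellipsoids \citep{ader,grundbacher}, and we include a proof. Lemma \ref{lem:cycle} combines the construction of voting paradoxes by \citet{mcgarvey} with the counting argument of \citet{erdos} for random tournaments. We also use the standard $\chi^2$ identity for Gaussian mixtures \citep{ingster} and a likelihood-ratio expansion in the style of Le Cam.

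\section{On-manifold Attacks and Class-wise Rules}

\paragraph{Gaussian mixture model} The label $y$ is uniform on $\{+1,-1\}$, and $x\sim\N(\theta_y,\Sigma)$. The range of $\Sigma$ is a $q$-dimensional subspace $\M\subseteq\R^d$ that contains both means. This subspace is the data manifold. We write $\theta=(\theta_+,\theta_-)$ and $\mu=(\theta_+-\theta_-)/2$.

\paragraph{Adversarial Attacks} Let $\|\cdot\|$ be a norm on $\M$. The robust error of a Borel classifier $h$ is
\[
R_\varepsilon(h)=\PP\big(\exists\,\delta\in\M:\ \|\delta\|\le\varepsilon,\ h(x+\delta)\ne y\big).
\]
The event is analytic, hence measurable for the completed measure. We call $\theta$ \emph{$(r,\alpha)$-separable} if $R_r(h)\le\alpha$ for some $h$.

For a \emph{generative attack}, take the exact linear generator $z\mapsto\theta_y+Wz$, with $W\in\R^{d\times q}$ and $WW^T=\Sigma$, and set $\|Wz\|=\|z\|_p$. For an \emph{eigenspace attack}, restrict a norm on $\R^d$ to $\M$, which is the span of the top $q$ eigenvectors. A regular attack is the case $q=d$.

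\paragraph{Banach--Mazur distance} Write $|\cdot|$ for the Euclidean norm. Let $\Delta$ be the least number for which some linear identification of $\M$ with $\R^q$ gives
\begin{equation}\label{eq:position}
|u|/\Delta\le\|u\|\le|u|\qquad\text{for all }u.
\end{equation}
We call such coordinates \emph{optimal}. They exist, and $1\le\Delta\le\sqrt q$. For $\ell_p^q$ one has $\Delta=q^{|1/2-1/p|}$ \citep{tomczak}.

Let $\|w\|_*=\max_{\|u\|\le1}\ip{w}{u}$. Let $\Phi$ be the standard normal distribution function, and put $\Gamma_\alpha=\Phi^{-1}(1-\alpha)$. The linear classifier $h_w(x)=\operatorname{sgn}\ip{w}{x-(\theta_++\theta_-)/2}$ satisfies
\begin{equation}\label{eq:linear}
R_\varepsilon(h_w)=\Phi\Big(-\frac{\ip{w}{\mu}-\varepsilon\|w\|_*}{\sqrt{w^T\Sigma w}}\Big).
\end{equation}

\paragraph{Target Models} A \emph{class-wise rule} is a pair $S=(S_+,S_-)$ of Borel functions $\M\times\M\to[-\infty,\infty]$. On the mixture with means $\theta$, it predicts
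\[
h^S_\theta(x)=+1\quad\text{if and only if}\quad S_+(\theta_+,x)\ge S_-(\theta_-,x).
\]
The functions may depend on $\M$, $\Sigma$, the norm, the radii and the error levels. Each score therefore knows its own class distribution exactly. It may be the log-likelihood of any model trained on that class with any attack and loss, and it need not be normalized. It may also come from a single conditional network shared by all possible classes, provided that the network is not told the competing class.

For $0<\alpha<\beta<1/2$, the \emph{price} $P_{\alpha,\beta}$ of the norm is the infimum of all $K>0$ with the following property. For every $\Sigma$ with range $\M$ and every $r>0$, some class-wise rule $S$ has $R_{r/K}(h^S_\theta)\le\beta$ for all $(r,\alpha)$-separable $\theta$.

\section{Warm-up: Robustness of the Closed-form Solution}

Work in optimal coordinates, and let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Sigma$. Theorem 5.4 of \citet{xiao} solves the relaxed eigenspace training problem with Lagrange multiplier $L$. The solution keeps the class mean and the eigenvectors of $\Sigma$. Its covariance $\hat\Sigma$ has eigenvalues
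\begin{equation}\label{eq:closed}
\hat\lambda_i=\frac{\lambda_i}{2}+\frac1L+\sqrt{\frac{\lambda_i^2}{4}+\frac{\lambda_i}{L}}.
\end{equation}
We use this formula only as a definition. Comparing the densities of $\N(\theta_\pm,\hat\Sigma)$ is a class-wise rule, and it gives $h_w$ with $w=\hat\Sigma^{-1}\mu$.

\begin{theorem}[Robust error of the closed form]\label{thm:upper}
Let $0<\alpha<1/2$, $r>0$ and $L=2\Gamma_\alpha^2/r^2$. For every $(r,\alpha)$-separable $\theta$ and every $0\le\varepsilon\le r/(\sqrt2\Delta)$,
\[
R_\varepsilon\big(h_{\hat\Sigma^{-1}\mu}\big)\le\Phi\Big(-\Gamma_\alpha\sqrt{1-2(\Delta\varepsilon/r)^2}\Big).
\]
\end{theorem}

\paragraph{Take-away Message} Against Euclidean attacks, the tuned closed form loses only a constant factor. Against another norm, it replaces the attack set by the nearest ellipsoid and loses at most a further factor $\Delta$. One might expect a non-Gaussian likelihood, shaped to the attack set, to avoid this factor. The next section shows that in the worst case it cannot.

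\section{Theoretical Analysis: A Lower Bound for All Class-wise Rules}

\subsection{Robust and Non-robust Directions}

In optimal coordinates there are two families of unit vectors. Along the first, a linear feature is hard to change. Along the second, the adversary can move cheaply. Second moments cannot tell the families apart.

\begin{lemma}[Matching second moments]\label{lem:ader}
In optimal coordinates, there are finitely supported symmetric probability measures $\pi_+,\pi_-$ on the Euclidean unit sphere such that
\[
\|u\|=\|u\|_*=1\quad\pi_+\text{-a.s.},\qquad\|u\|=1/\Delta\quad\pi_-\text{-a.s.},\qquad\E_{\pi_+}uu^T=\E_{\pi_-}uu^T=:D.
\]
Moreover, $\operatorname{tr}D=1$ and $\|D\|_F\le1/\Delta$.
\end{lemma}

For $\ell_\infty^q$, one can take $\pi_+$ uniform on the signed coordinate vectors and $\pi_-$ uniform on $\{\pm q^{-1/2}\}^q$.

\subsection{Scores Cannot Follow Cycles}

At a fixed input, scores rank the candidate means, and a ranking has no cycles. This is the only property of the scores that we use. Define
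\[
\omega(2)=\omega(-1)=1,\qquad\omega(-2)=\omega(1)=-1,\qquad\omega(0)=0.
\]
A \emph{cyclic pair with bias $b\in[-1,1]$} is a random $(X,Y)\in\{-1,0,1\}^2$ with
\[
\PP(X=i,\,Y=j)=\tfrac19\big(1+b\,\omega(j-i)\big).
\]
For $b>0$ it favors the moves $-1\to1\to0\to-1$: one long step forward and two short steps back.

\begin{lemma}[Cyclic biases are invisible to scores]\label{lem:cycle}
Let $k\ge1$ be an integer, and let $(X_n,Y_n)_{n\le N}$ be independent cyclic pairs whose biases are at most $k^{-2}$ in absolute value. Let $Z,Z'$ be i.i.d.\ random vectors independent of these pairs. Put $\mathbf X=(X_1,\dots,X_N,Z)$ and $\mathbf Y=(Y_1,\dots,Y_N,Z')$. For all measurable $f,f'$ with values in $[-\infty,\infty]$,
\[
\big|\PP\big(f(\mathbf X)\ge f'(\mathbf Y)\big)-\PP\big(f(\mathbf Y)\ge f'(\mathbf X)\big)\big|\le4\sqrt{\log(2k)/k}.
\]
\end{lemma}

The bound does not depend on $N$. In contrast, for a fixed nonzero bias and large $N$, a test that examines both vectors together distinguishes $(\mathbf X,\mathbf Y)$ from $(\mathbf Y,\mathbf X)$ almost perfectly.

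\subsection{The Price of Class-wise Training}

\begin{theorem}[Lower bound for all class-wise rules]\label{thm:lower}
For all $\alpha,\beta\in(0,1/2)$ there are constants $r_0,C_0>0$ with the following property. Take any $q$, any norm on $\R^q$ in optimal coordinates, and $\Sigma=I_q$. There is a distribution $\Pi$ on pairs of means such that
\begin{enumerate}
\item[(i)] for $\Pi$-almost every $\theta$, some linear classifier has $R_{r_0}(h_w)\le\alpha$;
\item[(ii)] every class-wise rule $S$ has $\E_{\theta\sim\Pi}\,R_{C_0/\Delta}(h^S_\theta)>\beta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The price]\label{thm:price}
For $0<\alpha<\beta<1/2$ and every norm on $\M$, with $r_0$ and $C_0$ as above,
\[
\frac{r_0}{C_0}\,\Delta\ \le\ P_{\alpha,\beta}\ \le\ \sqrt{\frac{2}{1-\Gamma_\beta^2/\Gamma_\alpha^2}}\;\Delta.
\]
In particular, a family of norms has bounded price if and only if its Banach--Mazur distances to Euclidean space are bounded.
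\end{theorem}

\paragraph{Remark} The distribution $\Pi$ is chosen before the scores. Part (ii) therefore also holds, in expectation, for randomized training and for training on finite samples: condition on the random seed and on the centered samples.

If $S_y(\theta_y,x)=f_y(x-\theta_y)$, the robust error depends only on $\mu$. The hard means can then be taken to be $\pm\mu$, as in \citet{xiao}. This covers their method with any translation-equivariant density estimator. For unrestricted scores we must allow a random midpoint, since otherwise one mean reveals the other.

\paragraph{Idea of the construction} The difference of the means is essentially $V_++V_-$, where $V_\pm$ is a sum of many small steps with directions drawn from $\pi_\pm$. A linear classifier can use $V_+$ robustly. The adversary can cheaply move a sample by almost all of $V_-$ toward the other class. We want the residuals of the attacked sample, with respect to the two means, to look like the vectors in Lemma \ref{lem:cycle}.

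The Gaussian likelihood prescribes a small bias for each step. We produce it with a cyclic pair, which also creates two unwanted steps of half the length. We hide these among the steps of the next scale, and repeat. After many scales only a drift remains, and it is determined by the second moment of the directions. The robust and non-robust steps have opposite biases, so by Lemma \ref{lem:ader} their drifts cancel up to a negligible error. The full proof is in Appendix \ref{app:lower}.

\paragraph{Take-away Message} The factor $\Delta$ in Thm.\ \ref{thm:upper} comes from scoring the classes separately. A better generative model or training attack cannot remove it in the worst case.

\section{Further Analysis of On-manifold Attacks}

Throughout this section, $0<\alpha<\beta<1/2$ are fixed.

\paragraph{Generative attacks} The latent covariance is the identity, and for $\ell_p$ norms the latent coordinates are optimal up to scaling. Thm.\ \ref{thm:lower} thus applies to every data covariance.

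\begin{corollary}[Latent $\ell_p$ attacks]\label{cor:gen}
Let $1\le p\le\infty$, let $\Sigma=WW^T$ have rank $q$, and set $\|Wz\|=\|z\|_p$. The price of this norm is $\Theta(q^{|1/2-1/p|})$. Put $\overline\nu=\max(1,q^{1/p-1/2})$ and $\underline\nu=\min(1,q^{1/p-1/2})$. Among the $(r_0\overline\nu,\alpha)$-separable mixtures with covariance $\Sigma$,
\begin{enumerate}
\item[(i)] every class-wise rule has robust error above $\beta$ at radius $C_0\underline\nu$ on some mixture;
\item[(ii)] standard training, $w=\Sigma^{-1}\mu$, has robust error at most $\beta$ at radius $(\Gamma_\alpha-\Gamma_\beta)\underline\nu$ on every mixture.
\end{enumerate}
\end{corollary}

On this family, no class-wise adversarial training improves the guaranteed radius of standard training by more than a constant factor. For $p=\infty$ that radius is $\Theta(q^{-1/2})$, while a classifier that uses both means tolerates a constant radius.

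\paragraph{Eigenspace attacks} \citet{xiao} restrict eigenspace attacks to $\ell_2$ for a computational reason. For $\ell_\infty$ there is also an obstacle to class-wise training, whatever the position of the eigenspace.

\begin{corollary}[Eigenspace $\ell_\infty$ attacks]\label{cor:eig}
For every $q$-dimensional $\M\subseteq\R^d$ with the $\ell_\infty$ norm of $\R^d$, the price is $\Omega(\sqrt{q/\log2d})$. The linear classifiers of Thm.\ \ref{thm:lower} extend to $\R^d$ with the same robust error against all $\ell_\infty$ attacks, on or off the manifold.
\end{corollary}

\paragraph{Joint attacks} Combining a few Euclidean attacks, such as the $\ell_2$ generative and eigenspace attacks, costs little.

\begin{corollary}[Joint Euclidean attacks]\label{cor:joint}
If the unit ball of the norm is the convex hull of $k$ centered ellipsoids, the price is $O(\sqrt k)$.
\end{corollary}

\paragraph{Discussion on the scope of the bound} The price is a worst-case quantity, and some covariances are easy. An $(r,\alpha)$-separable pair has $\|\theta_+-\theta_-\|>2r$, since otherwise the adversary can move both means to their midpoint. If the noise has norm at most $r/2$ with probability $1-\beta$, the class-wise rule $S_y=-\|x-\theta_y\|$ therefore has robust error at most $\beta$ at radius $r/2$. The lower bound also does not restrict a binary classifier trained discriminatively on the given pair. We have not optimized $r_0$ and $C_0$.

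\section{Conclusion}

For two Gaussian classes with a common covariance, the worst-case price of class-wise training is the Banach--Mazur distance of the attack norm, up to constants. The tuned closed form of \citet{xiao} attains it. A dimension-free guarantee is possible exactly for nearly Euclidean attacks. For other attacks, improving the worst-case guarantee beyond a constant factor requires a comparison that depends on both classes. It remains open to characterize the best class-wise radius for each fixed covariance.

\appendix
\section{Proof of the Theorems}

For a positive semidefinite $A$ and $v$ in its range, write $|v|_{A^{-1}}^2=v^TA^{-1}v$, with the inverse taken on the range.

\subsection{Proof of Thm.\ \ref{thm:upper}}

Write $\Gamma=\Gamma_\alpha$ and $t=r^2/\Gamma^2=2/L$. If $|u|\le r$, then $\|u\|\le r$, so the attack $\delta=-yu$ is allowed at radius $r$. It produces a Gaussian mixture with Bayes error $\Phi(-|\mu-u|_{\Sigma^{-1}})$. Separability gives $|\mu-u|_{\Sigma^{-1}}\ge\Gamma$. If $|u|>r$, then $|u|^2/t>\Gamma^2$. Hence
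\[
\mu^T(\Sigma+tI)^{-1}\mu=\min_u\big\{|\mu-u|^2_{\Sigma^{-1}}+|u|^2/t\big\}\ge\Gamma^2.
\]
The square root in Eq.\ \eqref{eq:closed} lies between $\lambda_i/2$ and $\lambda_i/2+1/L$. Thus $\Sigma+\frac t2I\preceq\hat\Sigma\preceq\Sigma+tI$. Put $w=\hat\Sigma^{-1}\mu$ and $\rho^2=\ip{w}{\mu}=w^T\hat\Sigma w$. Then
\[
\rho\ge\Gamma\qquad\text{and}\qquad w^T\Sigma w+\tfrac t2|w|^2\le\rho^2.
\]
Let $\Gamma'=\Gamma\sqrt{1-2(\Delta\varepsilon/r)^2}$. Eq.\ \eqref{eq:position} gives $\|w\|_*\le\Delta|w|$. By Cauchy--Schwarz,
\[
\Gamma'\sqrt{w^T\Sigma w}+\varepsilon\|w\|_*\le\rho\sqrt{(\Gamma')^2+2\Delta^2\varepsilon^2/t}=\rho\Gamma\le\ip{w}{\mu}.
\]
Eq.\ \eqref{eq:linear} now gives $R_\varepsilon(h_w)\le\Phi(-\Gamma')$. \qed

\subsection{Proof of Lemma \ref{lem:ader}}

Let $K_+$ and $K_-$ be the sets of Euclidean unit vectors with $\|u\|=1$ and $\|u\|=1/\Delta$, respectively. They are compact and symmetric, and they are nonempty because $\Delta$ is minimal.

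Suppose that the convex hulls of $\{uu^T:u\in K_+\}$ and $\{uu^T:u\in K_-\}$ are disjoint. Then a symmetric matrix $A$ strictly separates them. All their elements have trace one, so after subtracting a multiple of $I$ we have $u^TAu>0$ on $K_+$ and $u^TAu<0$ on $K_-$. Put $|u|_\tau^2=u^T(I+\tau A)u$.

For small $\tau>0$, every unit vector satisfies $\|u\|/|u|_\tau<1$. This is immediate where $u^TAu>0$. On the remaining compact set, $\|u\|$ is bounded away from $1$. In the same way, $\|u\|/|u|_\tau>1/\Delta$ on the whole sphere. This contradicts the minimality of $\Delta$. The hulls therefore share a matrix $D$. Representing it as a finite convex combination in each hull and symmetrizing gives $\pi_\pm$.

Let $u\in K_+$. The unit ball of $\|\cdot\|$ contains the Euclidean ball, so a supporting hyperplane at $u$ supports both balls. It must be $\{\ip{u}{\cdot}=1\}$, and so $\|u\|_*=1$. Finally, for independent $u\sim\pi_+$ and $v\sim\pi_-$,
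\[
\|D\|_F^2=\E\ip{u}{v}^2\le\E\,\|u\|_*^2\|v\|^2=\Delta^{-2}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:cycle}}

Call the two probabilities $p$ and $p'$, and let $b_n$ be the bias of the $n$th pair. Draw independent uniform signs $\sigma_{ij}$ for $1\le i,j\le k$. Given $\sigma$, and independently for each $n$, draw $(A_n^1,\dots,A_n^k,B_n^1,\dots,B_n^k)\in\{-1,0,1\}^{2k}$ with density
\[
1+b_n\sum_{i,j}\sigma_{ij}\,\omega(B_n^j-A_n^i)
\]
relative to the uniform distribution. This is nonnegative because $|b_n|\le k^{-2}$. The function $\omega(B-A)$ averages to zero in either variable. So the density has total mass one, and $(A_n^i,B_n^j)$ is a cyclic pair with bias $\sigma_{ij}b_n$.

Form $\mathbf A^i$ and $\mathbf B^j$ by collecting the $N$ coordinates and appending independent copies of $Z$. Since $\omega$ is odd, the conditional law of $(\mathbf A^i,\mathbf B^j)$ is that of $(\mathbf X,\mathbf Y)$ if $\sigma_{ij}=1$, and that of $(\mathbf Y,\mathbf X)$ if $\sigma_{ij}=-1$. With $Q_{ij}=\mathbf 1\{f(\mathbf A^i)\ge f'(\mathbf B^j)\}$, we get
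\[
\E\sum_{i,j}\sigma_{ij}Q_{ij}=k^2(p-p')/2.
\]
The matrix $Q$ is determined by the ranks of $2k$ numbers, with ties allowed. It therefore belongs to a fixed set of at most $(2k)^{2k}$ matrices. For each fixed matrix, the sum is sub-Gaussian with variance proxy $k^2$. The maximal inequality, applied to $\sigma$ and to $-\sigma$, gives
\[
k^2|p-p'|/2\le\sqrt{2k^2\cdot2k\log(2k)}.
\]
This is the claimed bound. \qed

\subsection{Proof of Thm.\ \ref{thm:lower}}\label{app:lower}

We use covariance $2I$. Dividing all vectors and radii by $\sqrt2$ then gives the stated form. Fix $\Lambda=16(\Gamma_\alpha+1)^2$. We prove (i) and (ii) with the respective radii
\[
r=a/4\qquad\text{and}\qquad\varepsilon=a^{-2}/\Delta,
\]
where $a>0$ is sufficiently small in terms of $\alpha$ and $\beta$.

Suppose first that $\Delta<1/a$. Take $\theta_\pm=\pm u/a$ with $u$ in the support of $\pi_+$. The attack $\delta=-\theta_y$ has norm $1/a<\varepsilon$ and makes the classes identical. Every classifier then has robust error at least $1/2$. On the other hand, $R_r(h_u)=\Phi(-(1/a-a/4)/\sqrt2)\le\alpha$ for small $a$.

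From now on $\Delta\ge1/a$, so that $\|D\|_F\le a$. All $O(\cdot)$ and $o(\cdot)$ statements refer to $a\to0$ with $\Lambda$ fixed. \emph{They are uniform in $q$, the norm and the scores.}

We use $\TV(\N(v,A),\N(0,A))\le|v|_{A^{-1}}$ and the following standard facts about Poisson processes with finite intensity \citep{last}.
\begin{itemize}
\item Independent marking, mapping and superposition preserve the Poisson property.
\item If $\eta>-1$ and $\int\eta\,d\lambda=0$, the process with intensity $(1+\eta)\lambda$ has density $\prod(1+\eta)$ relative to the process with intensity $\lambda$. The product is over its points.
\item The sum $F$ of a process of vectors with intensity $\nu$ has mean $\int v\,d\nu$ and covariance $\int vv^Td\nu$. If $\nu$ is symmetric, the formula for fourth cumulants gives
\begin{equation}\label{eq:var}
\operatorname{Var}|F|^2=\int|v|^4\,d\nu+2\Big\|\int vv^Td\nu\Big\|_F^2.
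\end{equation}
\end{itemize}

\paragraph{The construction} Put
\[
m=\Lambda/a^2,\qquad t_j=a2^{-j},\qquad b_j=\tfrac32a-t_j,\qquad J_0=\lceil\log_2(1/a)\rceil.
\]
Choose an integer $J>J_0$ with $2^{-J}q\le a^4$. Let $\phi$ clip a real number to $[-a^{-1/2},a^{-1/2}]$. For a standard normal scalar $\gamma$, put
\[
\kappa=\E\big[\gamma^2\mathbf 1\{|\gamma|>a^{-1/2}\}\big]=O(a^4).
\]
This bounds both $\E(\gamma-\phi(\gamma))^2$ and $\E(\gamma^2-\phi(\gamma)^2)$. Now draw the following.
\begin{enumerate}
\item Draw independent vectors $G,G'\sim\N(0,I)$ and $Z,Z'\sim\N(0,a^2D)$.
\item Independently, for each type $s\in\{+1,-1\}$ and level $0\le j<J$, draw a Poisson number of \emph{triangles}, with mean $9m2^j$. Give each triangle an independent direction $e\sim\pi_s$.
\item Given these, draw for each triangle an independent cyclic pair $(X,Y)$ with bias $s\,b_j\phi(\ip{G}{e})$.
\end{enumerate}
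Every bias is at most $\frac32\sqrt a$ in absolute value. Summing over all triangles, define
\[
U=G+G'+Z+\sum t_{j+1}Xe,\qquad U'=G+G'+Z'+\sum t_{j+1}Ye.
\]
Let $V=U'-U$ and $M=(U+U')/2$. The vectors $U$ and $U'$ will be the residuals of an attacked sample with respect to the true and the competing mean.

\paragraph{The steps} A triangle contributes the \emph{step} $t_{j+1}(Y-X)e$ to $V$. Record a nonzero step $t_ju$ of type $s$, where $|u|=1$, as the point $(s,j,u)$. Write $\phi_u=\phi(\ip{G}{u})$. Given $G$, these points form a Poisson process. Since $\pi_s$ is symmetric and $\phi$ is odd, the steps of type $s$ and length $t_j$ have intensity
\begin{align*}
&2m2^j(1+s\,b_j\phi_u)\,\pi_s(du)&&\text{from triangles of level }j,\\
&2m2^j(1-s\,b_{j-1}\phi_u)\,\pi_s(du)&&\text{from triangles of level }j-1.
\end{align*}
We have $b_0=t_0/2$ and $b_j-b_{j-1}=t_j$. Hence, given $G$, the process $\mathcal P$ of all points with $j<J$ has intensity $(1+\eta)\lambda$, where
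\begin{equation}\label{eq:intensity}
\eta(s,j,u)=\tfrac12s\,t_j\phi_u,\qquad\lambda(s,j,du)=n_j\pi_s(du),\qquad n_0=2m,\quad n_j=4m2^j\ \ (j\ge1).
\end{equation}
The process $\mathcal P$ does not record which level of triangle produced a step. Put
\[
T=\int t_j^2\,d\lambda=2\sum_{j<J}n_jt_j^2\le12\Lambda.
\]
Let $V_s$ be the sum of the steps of type $s$ in $\mathcal P$. Let $\Vr$ be the sum of all steps of length $t_J$, and let $\bar Z=Z'-Z$. Then
\[
V=V_++V_-+\Vr+\bar Z.
\]
The next three lemmas identify the law of $(M,V)$ up to $o(1)$ in total variation.

\begin{lemma}[The midpoint]\label{lem:mid}
The laws of $(M,V)$ and $(G+G',V)$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
We have $M=G+G'+(Z+Z')/2+H$, where $H=\sum t_{j+1}\frac{X+Y}{2}e$. Condition on $G,Z,Z'$, the triangles and all differences $Y-X$. This fixes $V$ and leaves $G'$ an independent standard Gaussian.

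The coefficients $(X+Y)/2$ are conditionally independent and bounded by one. They are symmetric, since $(X,Y)\mapsto(-Y,-X)$ preserves both the difference and the probability. Thus, conditionally,
\[
\E e^{\ip{H}{v}}\le e^{v^T\Omega v/2}\quad\text{for all }v,\qquad\text{where }\Omega=\sum t_{j+1}^2ee^T.
\]
The right side is the moment generating function of $\N(0,\Omega)$. Let $\tilde H$ be a conditionally independent copy of $H$. Replacing first $H$ and then $\tilde H$ by such a Gaussian gives, when $\|\Omega\|_F<1$,
\[
1+\chi^2\big(\mathrm{law}(G'+H)\,\big\|\,\N(0,I)\big)=\E e^{\ip{H}{\tilde H}}\le\det(I-\Omega^2)^{-1/2}\le(1-\|\Omega\|_F^2)^{-1/2}.
\]
The matrix $\Omega$ is a Poisson sum with mean $c'D$, where $c'=2\sum_j9m2^jt_{j+1}^2\le9\Lambda$. Each summand has Frobenius norm $t_{j+1}^2\le a^2$. Hence
\[
\E\|\Omega\|_F^2\le(c')^2\|D\|_F^2+c'a^2=O(a^2).
\]
So removing $H$ costs $o(1)$ in total variation. Removing the shift $(Z+Z')/2$ costs at most its expected length, which is $O(a)$.
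\end{proof}

\begin{lemma}[The drifts cancel]\label{lem:drift}
The laws of $(G+G',V)$ and $(G+G',V_++V_-+\bar Z)$ are at total variation distance $O(a)$.
\end{lemma}

\begin{proof}
All steps lie in the range of $D$. Given $G$, the steps of length $t_J$ have intensity $2m2^J(1-s\,b_{J-1}\phi_u)\pi_s(du)$. Therefore
\[
\E[\Vr\mid G]=-2mab_{J-1}(\Psi_+-\Psi_-),\qquad\operatorname{Cov}(\Vr\mid G)=4\Lambda2^{-J}D,
\]
where $2mab_{J-1}\le3\Lambda$ and
\[
\Psi_s=\E_{\pi_s}[u\,\phi_u]=DG-\E_{\pi_s}\big[u\,(\ip{G}{u}-\phi_u)\big].
\]
The term $DG$ is the same for both types, by Lemma \ref{lem:ader}. For any function $\psi$, Cauchy--Schwarz gives $|\E_{\pi_s}[u\psi(u)]|_{D^{-1}}^2\le\E_{\pi_s}\psi^2$. Hence $\E|\Psi_+-\Psi_-|^2_{D^{-1}}\le4\kappa$, and
\[
\E|\Vr|_{D^{-1}}^2\le36\Lambda^2\kappa+4\Lambda2^{-J}q=O(a^4).
\]
The vector $\bar Z\sim\N(0,2a^2D)$ is independent of $(G,G',\mathcal P,\Vr)$. Conditioning on the latter shows that removing $\Vr$ costs at most $\E|\Vr|_{D^{-1}}/a=O(a)$.
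\end{proof}

Let $\xi=(V_+-V_-)/2$, a function of $\mathcal P$. Define a second law $\PP^*$ for $(G,\mathcal P)$: draw $\mathcal P$ with the unbiased intensity $\lambda$, and then draw $G\sim\N(\xi,I)$.

\begin{lemma}[The biases act as a Gaussian shift]\label{lem:shift}
The law of $(G,\mathcal P)$ in the construction is at total variation distance $o(1)$ from $\PP^*$.
\end{lemma}

\begin{proof}
Let $\PP_0$ be the law under which $G\sim\N(0,I)$ and $\mathcal P$ is an independent Poisson process with intensity $\lambda$. By symmetry, $\int\eta\,d\lambda=0$ for every $G$. The two densities relative to $\PP_0$ are therefore
\[
\mathcal L=\prod_{\mathcal P}(1+\eta)\qquad\text{and}\qquad\mathcal L^*=\exp\big(\ip{G}{\xi}-|\xi|^2/2\big).
\]
We make three estimates under $\PP_0$.
\begin{enumerate}
\item[(a)] Given $G$, the difference $\sum\eta-\ip{G}{\xi}=\frac12\sum s\,t_j(\phi_u-\ip{G}{u})$ is a centered Poisson sum. Its unconditional second moment is at most $T\kappa/4$.
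\item[(b)] Given $G$, the sum $\sum\eta^2$ has variance $\int\eta^4d\lambda$. Since $|\eta|\le\sqrt a/2$, this variance has expectation at most $aT/16$. The conditional mean $\int\eta^2d\lambda$ differs from $\frac T4G^TDG$ by at most $T\kappa/4$ in $L^1$. Also, $G^TDG$ has mean $1$ and variance $2\|D\|_F^2\le2a^2$. Thus $\sum\eta^2-T/4\to0$ in probability.
\item[(c)] The vector $\xi$ is a symmetric Poisson sum with covariance $TD/4$ and summands of length at most $a$. By Eq.\ \eqref{eq:var}, $|\xi|^2$ has mean $T/4$ and variance $O(a^2)$.
\end{enumerate}
Taylor's formula gives $\log\mathcal L=\sum\eta-\frac12\sum\eta^2+O(\sqrt a\sum\eta^2)$. By (a)--(c), $\mathcal L/\mathcal L^*\to1$ in $\PP_0$-probability. For every $K>1$, the total variation distance satisfies
\[
\E_0(\mathcal L^*-\mathcal L)_+\le K\,\E_0(1-\mathcal L/\mathcal L^*)_++\PP^*(\mathcal L^*>K).
\]
For fixed $K$ the first term is $o(1)$, since its integrand is bounded. Under $\PP^*$, we have $\log\mathcal L^*=\ip{G-\xi}{\xi}+|\xi|^2/2$. Its expected absolute value is at most $\sqrt T/2+T/8$, so the second term is $O(1/\log K)$. Let $a\to0$ and then $K\to\infty$.
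\end{proof}

\paragraph{The attack} Work under $\PP^*$, with $G'$ and $\bar Z$ independent as before, and put $V^*=V_++V_-+\bar Z$. By Lemmas \ref{lem:mid}--\ref{lem:shift}, the original pair $(M,V)$ is within $o(1)$ in total variation of $(\xi+\sqrt2g,V^*)$. Here $g\sim\N(0,I)$ is independent of $(\mathcal P,\bar Z)$. Since $U=M-V/2$, the pair $(U,V)$ is within $o(1)$ of
\[
\big(\sqrt2g-V_--\bar Z/2,\ V^*\big).
\]
Let $\delta$ be minus the sum of the steps in $\mathcal P$ with $s=-1$ and $j<J_0$. The directions of these steps have norm $1/\Delta$. Hence
\[
\E^*\|\delta\|\le\sum_{j<J_0}\frac{n_jt_j}{\Delta}\le\frac{4\Lambda J_0}{a\Delta},\qquad\E^*|V_-+\delta|^2=\sum_{J_0\le j<J}n_jt_j^2\le8\Lambda a.
\]
Apply Markov's inequality to the first estimate. Apply the Gaussian shift bound to the second, together with $\E|\bar Z|=O(a)$. This gives
\begin{equation}\label{eq:attack}
\PP^*(\|\delta\|>\varepsilon)=o(1),\qquad\TV\big((U,V),\ (\sqrt2g+\delta,V^*)\big)=o(1).
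\end{equation}

\paragraph{A robust linear classifier exists} Still under $\PP^*$, let $w$ be the sum of the steps with $s=+1$ and $j=0$. Their number $N_0$ is Poisson with mean $2m$. So $a^2N_0\to2\Lambda$ in probability, and $\|w\|_*\le aN_0$ by Lemma \ref{lem:ader}. By Eq.\ \eqref{eq:var}, $|w|^2\to2\Lambda$ in probability.

The vectors $w$ and $V^*-w$ are independent and centered, and their covariances are bounded multiples of $D$. Thus $\E^*\ip{w}{V^*-w}^2=O(\|D\|_F^2)=o(1)$. Recall that $r=a/4$. With probability $1-o(1)$,
\begin{equation}\label{eq:margin}
\frac{\ip{w}{V^*}/2-r\|w\|_*}{\sqrt2\,|w|}\ge\frac{\Lambda-\Lambda/2}{2\sqrt\Lambda}-1=\Gamma_\alpha.
\end{equation}
On this event, Eq.\ \eqref{eq:linear} gives $R_r(h_w)\le\alpha$ for every mixture with $\theta_+-\theta_-=V^*$.

\paragraph{Every class-wise rule fails} Return to the original construction. Let $x$ be uniform on a large Euclidean ball and independent of everything else. For a class-wise rule $S$, define the events
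\[
E_+=\{S_+(x-U,x)<S_-(x-U',x)\},\qquad E_-=\{S_+(x-U',x)\ge S_-(x-U,x)\}.
\]
Condition on $x$, $G$, $G'$ and the list of triangles. Then $U$ and $U'$ are the same function of $\mathbf X$ and $\mathbf Y$, respectively. Lemma \ref{lem:cycle} applies with $k=\lfloor(\frac32\sqrt a)^{-1/2}\rfloor$, which tends to infinity. It gives
\begin{equation}\label{eq:half}
\PP(E_+)+\PP(E_-)\ge1-o(1).
\end{equation}

Put $c=x-M$, so that
\[
x-U=c+V/2,\qquad x-U'=c-V/2,\qquad x=c+V/2+U.
\]
Given $(U,V)$, the vector $c$ is uniform on a translate of the ball. By dominated convergence, we can take the ball so large that replacing $c$ by an independent uniform point of the ball costs at most $a$ in total variation. This choice does not depend on $S$. By Eq.\ \eqref{eq:attack}, we may also replace $(U,V)$ by $(\sqrt2g+\delta,V^*)$ at cost $o(1)$.

After these replacements, $x$ is a sample from $\N(c+V^*/2,2I)$ plus the perturbation $\delta$. The perturbation is allowed at radius $\varepsilon$ with probability $1-o(1)$. The two events now have the following meaning.
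\begin{itemize}
\item $E_+$ is an error on an attacked sample of class $+1$, for the means $\theta_\pm=c\pm V^*/2$.
\item $E_-$ is an error on an attacked sample of class $-1$, for the means $\theta_\pm=c\mp V^*/2$.
\end{itemize}
The law of $V^*$ is symmetric, so these two pairs of means have the same law $\Pi_0$. The robust error is the average of the two class-conditional robust errors. Eq.\ \eqref{eq:half} therefore yields
\[
\E_{\theta\sim\Pi_0}R_\varepsilon(h^S_\theta)\ge\tfrac12-o(1).
\]
Let $\Pi$ be the law of $(c+V^*/2,\,c-V^*/2)$ conditioned on the event in Eq.\ \eqref{eq:margin}. Then (i) holds, and the conditioning changes the last expectation by $o(1)$. For $a$ small enough in terms of $\alpha$ and $\beta$, (ii) follows. \qed

\subsection{Proof of Thm.\ \ref{thm:price} and the Corollaries}

\paragraph{Thm.\ \ref{thm:price}} The price is unchanged by a linear change of coordinates, so we use optimal ones. For the upper bound, Thm.\ \ref{thm:upper} gives robust error at most $\beta$ when $2(\Delta\varepsilon/r)^2=1-\Gamma_\beta^2/\Gamma_\alpha^2$. For the lower bound, take $\Sigma=I$ and $r=r_0$. The robust error is nondecreasing in the radius, so Thm.\ \ref{thm:lower} excludes every $K$ with $r_0/K\ge C_0/\Delta$. \qed

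\paragraph{Cor.\ \ref{cor:gen}} In latent coordinates the covariance is $I_q$, and $\underline\nu|z|\le\|z\|_p\le\overline\nu|z|$. Since $\Delta=\overline\nu/\underline\nu$, these coordinates are optimal for the norm $\|z\|_p/\overline\nu$. Thm.\ \ref{thm:price} gives the price, and Thm.\ \ref{thm:lower} gives (i).

For (ii), separability implies that the Bayes error is at most $\alpha$. Hence $|\mu|\ge\Gamma_\alpha$ in latent coordinates. An attack of $\ell_p$ radius $\varepsilon$ has Euclidean length at most $\varepsilon/\underline\nu$. So $R_\varepsilon(h_\mu)\le\Phi(-\Gamma_\alpha+\varepsilon/\underline\nu)$. \qed

\paragraph{Cor.\ \ref{cor:eig}} In optimal coordinates the norm has the form $\|u\|=\max_{i\le d}|\ip{v_i}{u}|$, and Eq.\ \eqref{eq:position} gives $|v_i|\le1$. For $g\sim\N(0,I_q)$,
\[
\sqrt{2q/\pi}=q^{-1/2}\,\E\|g\|_1\le\E|g|\le\Delta\,\E\|g\|\le\Delta\sqrt{2\log2d}.
\]
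Now apply Thm.\ \ref{thm:price}. By Hahn--Banach, the functional $w$ extends from $\M$ to $(\R^d,\ell_\infty)$ with the same dual norm. This leaves Eq.\ \eqref{eq:linear} unchanged when all ambient perturbations are allowed. \qed

\paragraph{Cor.\ \ref{cor:joint}} The dual norm has the form $\|w\|_*=\max_{i\le k}\sqrt{w^TA_iw}$ with $A_i\succeq0$. Put $A=\sum_iA_i$. Then $\|w\|_*\le\sqrt{w^TAw}\le\sqrt k\,\|w\|_*$. Dualizing gives $\Delta\le\sqrt k$, and Thm.\ \ref{thm:price} applies. \qed

\end{document}
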